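\documentclass[reqno]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Graver}{{\mathcal G}}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\vea}{{\mathbf a}}
\newcommand{\veb}{{\mathbf b}}
\newcommand{\vecc}{{\mathbf c}}
\newcommand{\veu}{{\mathbf u}}
\newcommand{\vev}{{\mathbf v}}
\newcommand{\vex}{{\mathbf x}}
\newcommand{\vey}{{\mathbf y}}
\newcommand{\vez}{{\mathbf z}}
\newcommand{\veo}{{\mathbf 0}}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}
\pagestyle{headings}

\title{Lifting primitive relations for $M$-fold matrices by a dimension count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Finhold and Hemmecke showed that a primitive relation on Graver basis elements of an $M$-fold matrix $A^{(M)}$, subject to conditions on its bricks and a coprimality condition, lifts to such a relation for $A^{(M+1)}$. We give a short proof of their theorem under the same hypotheses. Two identities produce the lifted relation, and the same two identities show that it is primitive by a dimension count, so that no linear system has to be solved. We also recover their bound $g(A_{3\times M})\geq 24\cdot 2^{M-3}-21$, $M\geq 4$, on the Graver complexity of $K_{3,M}$.
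\end{abstract}

\section{Introduction}

For $\veu,\vev\in\Z^n$ write $\veu\sqsubseteq\vev$ if $u_iv_i\geq 0$ and $|u_i|\leq|v_i|$ for all $i$. The $\sqsubseteq$-minimal nonzero integer vectors in the kernel of a matrix $A\in\Z^{d\times n}$ form its \emph{Graver basis} $\Graver(A)$ \cite{Graver}. We are concerned with the Graver bases of the $M$-fold matrices
\[
  A^{(M)}:=\begin{pmatrix}
    I_n & \cdots & I_n\\
    A & & O\\
     & \ddots & \\
    O & & A
  \end{pmatrix}.
\]
A kernel vector of $A^{(M)}$ is a list of $M$ \emph{bricks} that lie in $\ker(A)$ and add up to zero. Its \emph{type} is the number of nonzero bricks. The \emph{Graver complexity} $g(A)$ is the largest type that occurs in any $\Graver(A^{(M)})$, $M\geq 1$. Santos and Sturmfels \cite{SS} proved that it is finite and equals the largest $1$-norm in $\Graver(\Graver(A))$. This finiteness underlies the polynomial-time algorithm of \cite{DHOW} for $M$-fold integer programs with fixed $A$.

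A central example is $A_{L\times M}:=(1,\ldots,1)^{(M)}$, with $L$ ones, which is the incidence matrix of $K_{L,M}$. Here $g(A_{3\times 3})=9$ \cite{SS} and $g(A_{3\times 4})\geq 27$ \cite{HN}. Berstein and Onn \cite{BO} obtained $g(A_{3\times M})\geq 17\cdot 2^{M-3}-7$ for $M\geq 4$ by lifting a relation among Graver basis elements from $M$ to $M+1$ bricks. Kudo and Takemura \cite{KT} carried this method over to $A_{L\times M}$. Finhold and Hemmecke \cite{FH} then found a more flexible lifting for arbitrary $A$, which improves the bound to $24\cdot 2^{M-3}-21$.

The main work in these liftings is to show that the new relation is primitive. The proof in \cite{FH} follows the pattern of \cite{BO,KT} and computes all relations on the new vectors. It takes unknown coefficients, reads off equations from the last brick, merges two bricks to return to the old relation, and solves the resulting system, separately for the two signs of a parameter $s$. We are not aware of another proof.

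In this paper, we replace that computation by one observation: \emph{the old vectors lie in the span of the new ones}. The old vectors vanish in the last brick, so the rank--nullity theorem gives the required rank at once. The observation rests on two identities, which also yield the coefficients of the new relation. The theorem and the lifted vectors are those of \cite{FH}, and identity (\ref{Eq: sum}) appears for complete bipartite graphs in \cite[Lemma 2.5]{BO} and \cite[Lemma 3.2]{KT}. Our contribution is the argument that combines it with the exchange identity (\ref{Eq: exchange}). The proofs below use only elementary linear algebra.

Section \ref{Section: Main result} contains the theorem and its proof. In Section \ref{Section: Corollaries} we iterate it and deduce the bound for $A_{3\times M}$, and in Section \ref{Section: Examples} we work through an example. Numbered references to \cite{BO,FH,KT,SS} follow the arXiv versions.

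\section{Main result}\label{Section: Main result}

A relation $\sum_{i=1}^m h_i\vev^i=\veo$ on integer vectors is called \emph{primitive} if the $h_i$ are nonzero integers with greatest common divisor $1$ and any $m-1$ of the vectors are linearly independent. We begin with two standard facts.

\begin{lemma}\label{Lemma: rank}
A relation $\sum_{i=1}^m h_i\vev^i=\veo$ whose coefficients are nonzero integers with greatest common divisor $1$ is primitive if and only if the $\vev^i$ have rank at least $m-1$. In that case every integer relation on the $\vev^i$ is an integer multiple of it.
\end{lemma}

\begin{proof}
The rank condition is clearly necessary. If it holds, every real relation is a multiple of the given one, so a nontrivial relation involves all $m$ vectors. For an integer relation the multiplier is an integer, since $\gcd(h_1,\ldots,h_m)=1$.
\eoproof
\end{proof}

The second fact, taken from the proof of \cite[Theorem 3]{SS}, turns primitive relations into lower bounds.

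\begin{lemma}\label{Lemma: bound}
Let $\sum_{i=1}^m h_i\vev^i=\veo$ be a primitive relation with $h_i>0$ and $\vev^i\in\Graver(C)$, and let $N=\sum_i h_i$. Then a vector $\vex$ whose bricks are $h_i$ copies of each $\vev^i$ belongs to $\Graver(C^{(N)})$. In particular, $g(C)\geq N$.
\end{lemma}

\begin{proof}
Let $\veu\sqsubseteq\vex$ be a nonzero integer kernel vector of $C^{(N)}$. By minimality of the $\vev^i$, each brick of $\veu$ is zero or equals the corresponding brick of $\vex$. Adding the bricks of $\veu$ gives a nontrivial integer relation $\sum_i a_i\vev^i=\veo$ with $0\leq a_i\leq h_i$. Lemma \ref{Lemma: rank} forces $a_i=h_i$ for all $i$, so $\veu=\vex$.
\eoproof
\end{proof}

Directly from the definition, a Graver basis element of an $M$-fold matrix remains one if we change its sign, permute its bricks, or append a zero brick (passing from $A^{(M)}$ to $A^{(M+1)}$).

\begin{theorem}[Finhold and Hemmecke {\cite[Theorem 1]{FH}}]\label{Thm: lifting}
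Let $\sum_{i=0}^k h_i\vex^i=\veo$ be a primitive relation with $h_i>0$ and $\vex^i\in\Graver(A^{(M)})$. Assume that
\begin{itemize}
  \item[(a)] $\vex^0=(\vex_1,\ldots,\vex_{g-1},\veo,\ldots,\veo,\vex_g)$ has type $g>2$, and $\vex_1+\cdots+\vex_g=\veo$ is a primitive relation;
  \item[(b)] each of $\vex^1,\ldots,\vex^l$ has last brick $-\vex_g$, where $0\leq l\leq k$;
  \item[(c)] the integer $s:=h_1+\cdots+h_l-h_0$ satisfies $\gcd(g-1,s)=1$.
\end{itemize}
Then there are $k+g$ elements $\vey^i\in\Graver(A^{(M+1)})$ and a primitive relation $\sum_{i=0}^{k+g-1}\bar h_i\vey^i=\veo$ with positive coefficients such that
\[
  g(A^{(M+1)})\geq\sum_{i=0}^{k+g-1}\bar h_i=(g-1)\sum_{i=0}^k h_i+\tau,
  \qquad
  \tau:=\begin{cases}(2g-3)s&\text{if } s\geq 0,\\ -s&\text{if } s<0.\end{cases}
\]
\end{theorem}

\begin{proof}
Append a zero brick to every $\vex^i$, keeping its name. For $1\leq j\leq g$, let $\vez^j$ be $\vex^0$ with the brick $\vex_j$ moved to the free position $M+1$. For $0\leq i\leq l$, let $\vey^i$ be $\vex^i$ with bricks $M$ and $M+1$ swapped, so that $\vey^0=\vez^g$. For $l<i\leq k$, let $\vey^i=\vex^i$. All these vectors lie in $\Graver(A^{(M+1)})$, and
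\begin{align}
  \vez^1+\cdots+\vez^g&=(g-1)\,\vex^0,\label{Eq: sum}\\
  \vey^0+\vey^i&=\vex^0+\vex^i\qquad(1\leq i\leq l).\label{Eq: exchange}
\end{align}
In (\ref{Eq: sum}), each $\vex_j$ stays in place in $g-1$ summands, and the moved bricks add up to zero. In (\ref{Eq: exchange}), the two swapped bricks of $\vex^0+\vex^i$ are both zero by (b).

\smallskip\noindent\emph{The relation.}
Since $h_0+s=h_1+\cdots+h_l$, identity (\ref{Eq: exchange}) gives
\[
  (h_0+s)\,\vey^0+\sum_{i=1}^k h_i\vey^i=(h_0+s)\,\vex^0+\sum_{i=1}^k h_i\vex^i=s\,\vex^0.
\]
Multiply by $g-1$ and substitute (\ref{Eq: sum}) on the right. Note that $s\neq 0$ by (c), and put $\vey^{k+j}:=-\sgn(s)\,\vez^j$ for $1\leq j<g$. We obtain
\begin{equation}\label{Eq: new relation}
  \bigl((g-1)h_0+(g-2)s\bigr)\,\vey^0+\sum_{i=1}^k(g-1)h_i\,\vey^i+\sum_{j=1}^{g-1}|s|\,\vey^{k+j}=\veo.
\end{equation}
Call these coefficients $\bar h_0,\ldots,\bar h_{k+g-1}$. They are positive, because $\bar h_0=h_0+(g-2)(h_1+\cdots+h_l)$. Their greatest common divisor is
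\[
  \gcd\bigl((g-1)h_0,\ldots,(g-1)h_k,s\bigr)=\gcd(g-1,s)=1,
\]
and their sum is $(g-1)\sum_i h_i+(g-2)s+(g-1)|s|=(g-1)\sum_i h_i+\tau$.

\smallskip\noindent\emph{The rank.}
Let $W$ be the real span of $\vey^0,\ldots,\vey^{k+g-1}$. It contains all $\vez^j$, hence $\vex^0$ by (\ref{Eq: sum}), hence all $\vex^i$ by (\ref{Eq: exchange}). Project $W$ onto brick $M+1$. The kernel contains $\vex^0,\ldots,\vex^k$, which have rank $k$. The image contains the last bricks $\vex_1,\ldots,\vex_g$ of the $\vez^j$, which have rank $g-1$ by (a). Thus $\dim W\geq k+g-1$. By Lemma \ref{Lemma: rank} the relation (\ref{Eq: new relation}) is primitive, and Lemma \ref{Lemma: bound} gives the lower bound.
\eoproof
\end{proof}

\section{Corollaries}\label{Section: Corollaries}

The lifted relation can be lifted again. This gives \cite[Corollaries 1 and 3]{FH}, whose short proofs we include.

\begin{corollary}\label{Cor: recursion}
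Suppose that a relation $\sum_{i=0}^k h_i\vex^i=\veo$ on elements of $\Graver(A^{(M_0)})$ satisfies the hypotheses of Theorem \ref{Thm: lifting}, with $g$ and $\tau$ as defined there. Then for all $M\geq M_0$,
\[
  g(A^{(M)})\geq(g-1)^{M-M_0}\left(\sum_{i=0}^k h_i+\frac{\tau}{g-2}\right)-\frac{\tau}{g-2}.
\]
\end{corollary}

\begin{proof}
The relation (\ref{Eq: new relation}) inherits (a) and (b) by construction. It satisfies (c) with the same $s$, since $\bar h_1+\cdots+\bar h_l=(g-1)(h_0+s)=\bar h_0+s$. So the theorem applies repeatedly. If $N$ denotes the sum of the coefficients, each step multiplies $N+\tau/(g-2)$ by $g-1$. Now use Lemma \ref{Lemma: bound}.
\eoproof
\end{proof}

\begin{corollary}\label{Cor: A3M}
For every $M\geq 4$ we have $g(A_{3\times M})\geq 24\cdot 2^{M-3}-21$.
\end{corollary}

\begin{proof}
Let $\vea=(0,-1,1)$, $\veb=(1,0,-1)$ and $\vecc=(-1,1,0)$. These lie in the Graver basis of $(1,1,1)$, and a linear combination of them vanishes exactly when its three coefficients agree. Hence $(\vea,\veb,\vecc)\in\Graver(A_{3\times 3})$ by Lemma \ref{Lemma: bound}, and the following columns lie in $\Graver(A_{3\times 4})$. They form the relation from \cite{HN} that is used in \cite{FH}.
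\[
\setlength{\arraycolsep}{5pt}
\begin{array}{c|rrrrrrr}
  &\vex^0&\vex^1&\vex^2&\vex^3&\vex^4&\vex^5&\vex^6\\ \hline
  \text{brick }1&\vea&\veo&-\veb&\vecc&\veo&-\vea&-\vecc\\
  \text{brick }2&\veb&-\vea&\veo&\veo&-\vea&-\vecc&-\veb\\
  \text{brick }3&\veo&-\veb&-\vea&\vea&-\vecc&\veo&\veo\\
  \text{brick }4&\vecc&-\vecc&-\vecc&\veb&-\veb&-\veb&-\vea\\ \hline
  h_i&1&3&5&2&3&6&7
\end{array}
\]
The bricks of $\sum_i h_i\vex^i$ are $-5$, $-6$, $-3$ and $-7$ times $\vea+\veb+\vecc=\veo$, so this is indeed a relation. If $\sum_{i=1}^6\alpha_i\vex^i=\veo$, the first three bricks give
\[
  \alpha_5=\alpha_2=\alpha_6-\alpha_3,\qquad
  \alpha_1+\alpha_4=\alpha_6=\alpha_5,\qquad
  \alpha_2-\alpha_3=\alpha_1=\alpha_4.
\]
Then $\alpha_3=0$, and the other $\alpha_i$ share a value $\alpha$ with $2\alpha=\alpha$, so they vanish too. The rank is therefore $6$, and the relation is primitive by Lemma \ref{Lemma: rank}. Conditions (a)--(c) hold with $g=3$, $l=2$ and $s=7$. Since $\sum_i h_i=27$ and $\tau=21$, Corollary \ref{Cor: recursion} yields $g(A_{3\times M})\geq 48\cdot 2^{M-4}-21$.
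\eoproof
\end{proof}

\section{Sample constructions}\label{Section: Examples}

We follow the proof of Theorem \ref{Thm: lifting} for the relation above. Moving one brick of $\vex^0=(\vea,\veb,\veo,\vecc,\veo)$ at a time gives
\[
  \vez^1=(\veo,\veb,\veo,\vecc,\vea),\qquad
  \vez^2=(\vea,\veo,\veo,\vecc,\veb),\qquad
  \vez^3=\vey^0=(\vea,\veb,\veo,\veo,\vecc).
\]
The only other vectors that change are $\vex^1$ and $\vex^2$, which become
\[
  \vey^1=-(\veo,\vea,\veb,\veo,\vecc),\qquad
  \vey^2=-(\veb,\veo,\vea,\veo,\vecc).
\]
We now have two expressions for multiples of $\vex^0$:
\begin{align*}
  7\vex^0&=8\vey^0+3\vey^1+5\vey^2+2\vey^3+3\vey^4+6\vey^5+7\vey^6,\\
  2\vex^0&=\vey^0+\vez^1+\vez^2.
\end{align*}
Eliminating $\vex^0$, with $\vey^7=-\vez^1$ and $\vey^8=-\vez^2$, leaves the primitive relation
\[
  9\vey^0+6\vey^1+10\vey^2+4\vey^3+6\vey^4+12\vey^5+14\vey^6+7\vey^7+7\vey^8=\veo,
\]
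so $g(A_{3\times 5})\geq 75$.

One more step gives a relation for $M=6$ with $h_0=25$ and coefficient sum $171$. As noted in \cite{FH}, it now pays to take $l=0$ and $s=-25$. This gives $g(A_{3\times 7})\geq 2\cdot 171+25=367$, whereas Corollary \ref{Cor: A3M} gives $363$.

\end{document}
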